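\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\ep}{\epsilon}
\newcommand{\Qs}{Q^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\Qu}{\underline{Q}}
\newcommand{\Qo}{\overline{Q}}
\newcommand{\qu}{\underline{q}}
\newcommand{\qo}{\overline{q}}
\newcommand{\Vu}{\underline{V}}
\newcommand{\Ro}{\overline{R}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\tdmin}{\widetilde{\Delta}_{\min}}
\newcommand{\Amul}{\mathcal{A}^{\rm mul}}
\newcommand{\MF}{\mathcal{F}}
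\newcommand{\ME}{\mathcal{E}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\CB}{\mathscr{B}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\CD}{\mathscr{D}}
\newcommand{\CR}{\mathscr{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\alg}{\texttt{WidthPreds}}

\title{A Short Proof that Q-Learning can be Improved with Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich and Moitra showed that a model-free learner in a tabular Markov decision process can profit from predictions of the optimal $Q$-value function without having to trust them. Its regret beats the worst case when the predictions are an approximate \emph{distillation} with few gross errors, and it is sublinear for all predictions. We give a short, self-contained proof of their two main guarantees, in both the uniform and the gap-based form, using a pared-down version of their algorithm. The main change is that a state stops exploring once its confidence intervals are narrow compared with the total width of the intervals explored so far. The cost of bad predictions is then bounded by construction, and the rest of the regret analysis comes down to two applications of one summation lemma. The proof also improves the dependence on the horizon and removes all assumptions about states with several optimal actions.
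\end{abstract}

\section{Introduction}
An agent facing a new reinforcement learning (RL) problem often has some idea of the answer, obtained from a simulator or from an earlier task. Worst-case regret bounds give it no credit for this. The theory of \emph{algorithms with predictions} \cite{MV20} asks for algorithms that do better when such information is good (\emph{consistency}) and keep a guarantee when it is bad (\emph{robustness}).

Golowich and Moitra \cite{GM22} obtained both properties for regret minimization in tabular Markov decision processes (MDPs). Their analysis takes more than twenty-five lemmas. It tracks three auxiliary families of value functions (the range, clipped range and frozen range functions) and runs an induction over specially structured sets of steps. In this paper we show that none of this apparatus is needed.

\subsection{Model overview}
The model is that of \cite{GM22}. A learner plays $K$ episodes in an unknown MDP with $S$ states, $A$ actions and horizon $H$, for a total of $T=KH$ steps. An adversary picks the initial states. Before the first episode the learner is handed a table $\Qt$ of real numbers, meant as a prediction of the optimal $Q$-value function $\Qs$.

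Roughly, $\Qt$ is a \emph{distillation} if every state has a near-optimal action whose value it does not underestimate by much. The \emph{fooling set} $\MF$ consists of the state-action pairs that $\Qt$ overestimates enough to mislead a greedy learner. The learner does not know $\MF$, nor whether $\Qt$ is a distillation.

\subsection{Overview of results}
Let $\Gamma$ be the gap-based complexity of the MDP. When optimal actions are unique, it is the sum of the reciprocals of the positive gaps $\Delta(z)$.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
There is a model-free algorithm that takes $\Qt$ and a parameter $\lambda\in[1/K,1]$ and has the following guarantees, where $\CD=\min\{\sqrt{\lambda TSAH^6},\,H^5\Gamma\}$.
\begin{enumerate}
\item For every $\Qt$, its regret is $\widetilde O(\CD/\lambda)$.
\item If $\Qt$ is a distillation, its regret is $\widetilde O\big(\CD+\min\big\{\sqrt{H^3T|\MF|},\ \sum_{z\in\MF}H^3/\Delta(z)\big\}\big)$.
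\end{enumerate}
\end{theorem}

The formal version implies the guarantees of both main theorems of \cite{GM22} (Corollaries \ref{cor:explicit} and \ref{cor:implicit}). We prove them for a simplification of their algorithm \texttt{QLearningPreds}, and make no claim about the original pseudocode. Like the original, our algorithm is a form of $Q$-learning, needs only $O(SAH)$ stored numbers, and commits to a deterministic Markov policy before each episode.

The result is also stronger in three respects. The powers of $H$ are smaller. The algorithm needs neither unique optimal actions nor a known lower bound on the minimum gap. Finally, the predictions may overestimate optimal actions at states that have several of them.

\subsection{Warm up: Stochastic multi-armed bandits}
The following sketch is for intuition only. It assumes a unique best arm and ignores logarithms. Call an arm \emph{active} if the confidence intervals do not rule out that it is the best, and fix a tolerance $\tau$. If several arms are active and one of them has an interval wider than $\tau$, \emph{explore} by pulling the widest. Otherwise \emph{exploit} by letting the predictions choose among the active arms.

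Let $\Psi$ be the sum of the widths at the exploring pulls. The gap of an active arm is at most twice the largest active width. So exploration costs at most $2\Psi$ and exploitation at most $2\tau T$, whatever the predictions are. An interval has width about $1/\sqrt n$ after $n$ pulls, which gives $\Psi\lesssim\min\{A/\tau,\Gamma\}$.

The best $\tau$ depends on the unknown gaps. But $\Psi$ is observable, so we can let $\tau$ grow with it:
\[
\tau=\frac{\Psi}{\lambda T}.
\]
Now $\Psi\lesssim A/\tau$ becomes $\Psi\lesssim\sqrt{\lambda AT}$, and exploitation costs at most $2\Psi/\lambda$. This is the desired tradeoff. We will use the same rule in MDPs.

\subsection{Related work}
\paragraph{RL with predictions}
The problem and the notions of distillation and fooling set are due to \cite{GM22}. So is the design of the algorithm: a state-by-state choice between exploration and constrained exploitation, with thresholds that depend on the layer, and predictions that are corrected by an optimistic estimate and by the confidence intervals. The optimism argument and the case analysis in Section \ref{sec:distill} follow theirs. What is new here is the rule for the tolerance and the analysis it allows. We know of no other proof of their theorems.

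Gupta et al.\ \cite{GPZKL22} and Reboul and Halconruy \cite{RH25} reduce the effective size of an MDP using bounds on the value function that are assumed to be valid. Li et al.\ \cite{LLRW23} study untrusted $Q$-value advice along a single trajectory.

\paragraph{Theoretical RL background}
The learning rate and the exchange of sums behind Lemma \ref{lem:sum} come from Jin et al.\ \cite{JABJ18}. From Xu, Ma and Du \cite{XMD21} we take action elimination with widest-interval exploration, the multi-step bootstrap, and the comparison of gaps with widths. Zhang, Zheng and Xue \cite{ZZX25} repaired that algorithm and its analysis. As they do, we leave the estimates untruncated and center the multi-step target as a whole.

The truncation in Lemma \ref{lem:width} is a soft form of the clipping of Simchowitz and Jamieson \cite{SJ19}. Individual gaps enter our bounds through a self-bounding inequality, a device familiar from bandits \cite{ZS21} and used for $Q$-learning in \cite{ZZX25}. Tuning a parameter by the cost observed so far is in the spirit of self-confident online learning \cite{ACG02}. The only outside result that our proofs invoke is the Azuma--Hoeffding inequality.

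\section{Preliminaries}
We regard the step $h\in[H]$ as part of the state. Thus there are $H$ layers of $S$ states each, and $SAH$ state-action \emph{pairs} $z=(x,a)$. Playing a pair $z$ of layer $h$ gives a deterministic reward $r(z)\in[0,1]$ and leads to a state $x'\sim\mathbb P(\cdot\mid z)$ of layer $h+1$. All value functions vanish on the terminal layer $H+1$. The optimal values lie in $[0,H]$ and satisfy
\[
\Qs(z)=r(z)+\E_{x'\sim \mathbb P(\cdot\mid z)}[\Vs(x')],\qquad \Vs(x)=\max_a\Qs(x,a).
\]
The \emph{gap} of $z=(x,a)$ is $\Delta(z)=\Vs(x)-\Qs(z)$.

In episode $k$ the learner chooses a policy $\pi^k$, mapping states to actions, and the adversary chooses $x_1^k$. At \emph{step} $(k,h)$ the learner plays $z_h^k=(x_h^k,\pi^k(x_h^k))$ and earns $r_h^k=r(z_h^k)$. Let $V^\pi$ be the value function of a policy $\pi$. Telescoping the Bellman equation along each episode gives
\begin{equation}\label{eq:regret}
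\Reg_K:=\E\sum_{k=1}^K\big(\Vs-V^{\pi^k}\big)(x_1^k)=\E[G],\qquad\text{where}\quad G:=\sum_{k,h}\Delta(z_h^k).
\end{equation}

\paragraph{Notation for gap-based bounds}
We assume that some gap is positive, since otherwise there is no regret. In particular $A\ge2$. Let $\dmin$ be the least positive gap, and let $\Amul$ be the set of pairs of gap zero whose state has more than one optimal action. Put
\[
\Gamma_0=\sum_{z:\,\Delta(z)>0}\frac1{\Delta(z)},\qquad \Gamma=\Gamma_0+\frac{|\Amul|}{\dmin}.
\]

\paragraph{Additional notation}
We write $\iota=\ln(SAT)$ and $[u]_+=\max\{u,0\}$, and we read $1/0$ as $\infty$. The notation $O(\cdot)$ hides only absolute constants. For $u,a,b\ge0$, the inequality $a\sqrt u\le (a^2+u)/2$ shows that
\begin{equation}\label{eq:self}
u\le a\sqrt u+b\quad\Longrightarrow\quad u\le a^2+2b.
\end{equation}

\section{Learning in MDPs with predictions: main results}
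\subsection{Properties of the predictions}
Fix $\ep>0$ and let $\ep'=4\ep(H+1)$. The algorithm is not given $\ep$. The next two definitions are rearrangements of \cite[Definitions 3.1 and 3.2]{GM22}, where our $\MF$ is called $\MF(\ep'/2,\ep')$.

\begin{definition}[Approximate distillation]\label{def:distill}
The predictions $\Qt$ are an \emph{$\ep$-approximate distillation} of $\Qs$ if every state $x$ has an action $a$ with $\min\{\Qt(x,a),\Qs(x,a)\}\ge\Vs(x)-\ep$.
\end{definition}

\begin{definition}[Fooling set]\label{def:fool}
The \emph{fooling set} $\MF$ consists of the pairs $z=(x,a)$ such that
\[
\Big(\Qt(z)\ge\Vs(x)-\ep'/2\ \text{ and }\ \Delta(z)\ge\ep'\Big)\qquad\text{or}\qquad \Qt(z)>\Vs(x)+\ep'.
\]
\end{definition}

\subsection{Main theorems}
For $\lambda\in[0,1]$, define
\[
\CD_\lambda=\min\Big\{\sqrt{\lambda TSAH^6\iota},\ H^5\iota\,\Gamma\Big\}.
\]

\begin{theorem}\label{thm:main}
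Given $\lambda\in[0,1]$ and predictions $\Qt$, the algorithm \alg{} of Section \ref{sec:alg} has the following guarantees on every MDP.
\begin{enumerate}
\item If $\lambda\ge1/K$, then $\Reg_K=O(\CD_\lambda/\lambda)$ for every $\Qt$.
\item If $\Qt$ is an $\ep$-approximate distillation of $\Qs$, then
\[
\Reg_K=O\bigg(1+\CD_\lambda+\ep'T+\min\bigg\{\sqrt{H^3T\iota|\MF|},\ \sum_{z\in\MF}\frac{H^3\iota}{\Delta(z)}\bigg\}\bigg).
\]
\end{enumerate}
\end{theorem}

The bounds of \cite{GM22} are stated in terms of the larger quantities
\begin{align*}
\CC_\lambda&=\min\Big\{\sqrt{\lambda TSAH^8\iota},\ H^7\iota\,\Gamma\Big\},\\
\CB&=\ep'TH+\min\bigg\{\sqrt{H^5T\iota|\MF|},\ \sum_{z\in\MF}\frac{H^4\iota}{[\Delta(z)-\ep'/2]_+}\bigg\}.
\end{align*}

\paragraph{Explicit-$\lambda$ guarantee}
Their first theorem, in its full version, gives the algorithm a number $0\le\tdmin\le\dmin$. Let $\widetilde\CC_\lambda$ be $\CC_\lambda$ with $\tdmin$ in place of $\dmin$, where $0/0=0$. Our algorithm ignores this number.

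\begin{corollary}[The bounds of {\cite[Theorem 3.1, full version]{GM22}}]\label{cor:explicit}
If $\lambda\in[SAH^4/T,1]$, the regret of \alg{} is $O(H\iota\,\widetilde\CC_\lambda/\lambda)$ for every $\Qt$. If $\lambda\in[0,1]$ and $\Qt$ is an $\ep$-approximate distillation, it is $O(1+H^2\iota\,\widetilde\CC_\lambda+\CB)$.\footnote{The additive $1$ pays for the event that concentration fails. The same term arises in \cite[Section 8]{GM22} and is left implicit in the statement there. The other terms absorb it whenever $\lambda\ge1/K$ or $\MF\ne\emptyset$.}
\end{corollary}

\paragraph{Implicit-$\lambda$ guarantee}
Their second theorem takes a target regret $\CR$ in place of $\lambda$, and uses a different subroutine. Here it is a special case of Theorem \ref{thm:main}.

\begin{corollary}[The bounds of {\cite[Theorem 3.2]{GM22}}]\label{cor:implicit}
Given $\CR\in[SAH^3,T/(SA)]$, run \alg{} with $\lambda=\min\{1,TSAH^8\iota/\CR^2\}$. If $\CR\ge\CC_1$, the regret is $O(\CR)$ for every $\Qt$. If $\Qt$ is an $\ep$-approximate distillation and $\widehat\lambda\in(0,1)$ satisfies $\CC_{\widehat\lambda}/\widehat\lambda=\CR$, the regret is $O(H\CC_{\widehat\lambda}+\CB)$.
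\end{corollary}

\section{Algorithm overview}\label{sec:alg}
Define
\[
\alpha_n=\frac{H+1}{H+n},\qquad c=4\sqrt{H^3\iota}\ \ (\ge H),\qquad b_n=\frac{c}{\sqrt{n+1}},\qquad \rho_h=\frac{H+1-h}{H}.
\]
A \emph{running average} $q$ starts at $0$. \emph{Feeding} it its $n$th value $u_n$ replaces $q$ by $(1-\alpha_n)q+\alpha_nu_n$. After that it equals $\sum_{i=1}^n\alpha_n^iu_i$, where $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. These weights are nonnegative and sum to $1$ when $n\ge1$ (Lemma \ref{lem:alpha}).

\begin{framed}
\noindent\textbf{Algorithm \alg.} \emph{Input:} predictions $\Qt$ and $\lambda\in[0,1]$.

\smallskip\noindent
Keep three running averages $\qu(z),\qo(z),p(z)$ for each pair $z$. Let $n(z)$ and $m(z)$ count the exploration steps and the exploitation steps taken at $z$ so far. Set $\Psi^1=0$. For $k=1,\dots,K$:
\begin{enumerate}
\item \emph{Estimates.} For all pairs $z$ and states $x$, let
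\begin{gather*}
\Qu^k(z)=\qu(z)-b_{n(z)},\qquad \Qo^k(z)=\qo(z)+b_{n(z)},\qquad \Ro^k(z)=p(z)+b_{m(z)},\\
\Qh^k(z)=\max\Big\{\Qu^k(z),\ \min\big\{\Qt(z),\Ro^k(z),\Qo^k(z)\big\}\Big\},\\
\Vu^k(x)=\max_a\Qu^k(x,a),\qquad \Vt^k(x)=\max_a\Qh^k(x,a).
\end{gather*}
The \emph{active actions} and the \emph{width} at $x$ are
\[
A^k(x)=\big\{a:\Qo^k(x,a)\ge\Vu^k(x)\big\},\qquad w^k(x)=\max_{a\in A^k(x)}\big(\Qo^k-\Qu^k\big)(x,a).
\]
\item \emph{Policy.} Let $\tau^k=\Psi^k/(\lambda T)$ if $\lambda\ge1/K$, and $\tau^k=\infty$ otherwise. At a state $x$ of layer $h$, the policy $\pi^k$ acts in one of two \emph{modes}.
\begin{itemize}
\item If $|A^k(x)|>1$ and $w^k(x)>\rho_h\tau^k$, \emph{explore}: play an active action attaining $w^k(x)$.
\item Otherwise, \emph{exploit}: play an action maximizing $\Qh^k(x,\cdot)$.
\end{itemize}
Run $\pi^k$ for one episode, and write $w_h^k=w^k(x_h^k)$.
\item \emph{Targets.} Let $\ell_{H+1}^k=y_{H+1}^k=0$, and for $h=H,\dots,1$ let
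\[
(\ell_h^k,\,y_h^k)=\begin{cases}(r_h^k+\ell_{h+1}^k,\ y_{h+1}^k)&\text{if }|A^k(x_h^k)|=1,\\[2pt] (\Vu^k(x_h^k),\ w_h^k)&\text{otherwise.}\end{cases}
\]
\item \emph{Updates.} For each exploration step $(k,h)$, feed $r_h^k+\ell_{h+1}^k$ to $\qu(z_h^k)$ and $r_h^k+\ell_{h+1}^k+y_{h+1}^k$ to $\qo(z_h^k)$. For each exploitation step $(k,h)$, feed $r_h^k+\Vt^k(x_{h+1}^k)$ to $p(z_h^k)$. Set
\[
\Psi^{k+1}=\Psi^k+\sum_{h:\ (k,h)\text{ explores}}w_h^k.
\]
\end{enumerate}
\end{framed}

The interval $[\ell_h^k,\ell_h^k+y_h^k]$ is what layer $h$ reports to layer $h-1$ about the value of $x_h^k$. A state with one active action adds its reward to the report it receives and passes it on. This is the multi-step bootstrap of \cite{XMD21}.

By induction on $k$, we have $y_h^k\ge0$ and $\Qu^k\le\Qh^k\le\Qo^k$. A maximizer $a$ of $\Qh^k(x,\cdot)$ therefore satisfies $\Qo^k(x,a)\ge\Vt^k(x)\ge\Vu^k(x)$. So it is active, $A^k(x)$ is nonempty, and \emph{the algorithm plays only active actions}. Also, $\tau^k$ is nondecreasing in $k$. We write $\Psi=\Psi^{K+1}$ for the total explored width.

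\paragraph{Averages over earlier steps}
Given a step $(k,h)$, let $k_1<\dots<k_n$ be the episodes before $k$ in which the same pair $z_h^k$ was played \emph{in the same mode}. For any array $f$ indexed by episodes and layers, put
\[
\langle f\rangle_h^k=\sum_{i=1}^n\alpha_n^i\,f_{h+1}^{k_i},\qquad b_h^k=b_n .
\]
Subtracting the update of $\qu$ from that of $\qo$ gives
\begin{equation}\label{eq:width}
w_h^k=2b_h^k+\langle y\rangle_h^k\qquad\text{at every exploration step.}
\end{equation}
Any $N$ steps that share a pair and a mode have distinct values of $n$. Summing over such steps, we get for every $s>0$
\begin{equation}\label{eq:bonus}
\sum 2b_h^k\le4c\sqrt N,\qquad \sum\,[2b_h^k-s]_+\le\max_{j\ge0}\big(4c\sqrt j-sj\big)\le\frac{4c^2}{s}.
\end{equation}
The second bound is the first one applied to the $j$ steps whose term is positive.

\section{Proof overview}
Lemmas \ref{lem:active} and \ref{lem:conf} show that the confidence intervals are valid with high probability and draw the consequences. Everything after them is deterministic. Lemma \ref{lem:sum} says that errors passed from one layer to the previous one grow by at most a constant factor in total. We apply it twice.

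The first application (Lemma \ref{lem:width}) is to the part of each width that exceeds a threshold. The threshold drops by a fixed amount from each layer to the next. Half of the drop absorbs the small bonuses, and the other half accounts for the part of the width below the threshold. As in the warm up, this bounds $\Psi$. The one exception is when the tolerance stays below $\dmin/2$, and then it bounds the regret directly (Lemma \ref{lem:budget}). This is why the algorithm need not know $\dmin$.

The second application (Lemma \ref{lem:distill}) is to the overestimate $\Vt^k-\Vs$. Exploration steps contribute $O(\Psi)$ to it, and only the pairs in $\MF$ contribute bonuses. Unlike \cite{GM22}, we never have to bound the number of exploration episodes.

\section{Proofs for worst-case result}
Throughout this section the predictions are arbitrary.

\subsection{Bounds on confidence intervals}
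Call episode $k$ \emph{valid} if $\Qu^k(z)\le\Qs(z)\le\Qo^k(z)$ for all pairs $z$.

\begin{lemma}\label{lem:active}
Let $k$ be a valid episode and $x$ a state. Then every optimal action at $x$ is active, and both $\Vs(x)$ and $\Vt^k(x)$ lie in $[\Vu^k(x),\Vu^k(x)+w^k(x)]$. Every active action $a$ satisfies
\[
\Delta(x,a)\le2w^k(x),\qquad \Vt^k(x)-\Qs(x,a)\le2w^k(x).
\]
\end{lemma}
\begin{proof}
We drop $k$ and $x$ from the notation. An optimal action $a$ has $\Qo(a)\ge\Vs\ge\Vu$, so it is active. Every active action $a$ satisfies
\[
\Vu-w\le\Qo(a)-w\le\Qu(a)\le\Qs(a)\le\Qo(a)\le\Qu(a)+w\le\Vu+w .
\]
Each of $\Vs$ and $\Vt$ is at least $\Vu$, and is at most $\Qo(a)$ for some active $a$. The remaining claims follow.
\end{proof}

Let $\phi_h^k=\Vt^k(x_h^k)-\Vs(x_h^k)$, so that $\phi_{H+1}^k=0$.

\begin{lemma}\label{lem:conf}
There is an event $\ME$ of probability at least $1-4(SAT)^{-3}$ on which the following hold.
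\begin{enumerate}
\item Every episode is valid.
\item Let $z$ be a pair of layer $h$, and let $k_1<\dots<k_m$ be the episodes before $k$ with an exploitation step at $z$. Then
\begin{equation}\label{eq:R}
0\le\Ro^k(z)-\Qs(z)-\sum_{i=1}^m\alpha_m^i\,\phi_{h+1}^{k_i}\le2b_m .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We first define ideal targets. Let $v_{H+1}^k=0$. Let $v_h^k=r_h^k+v_{h+1}^k$ if $|A^k(x_h^k)|=1$ and $\Delta(z_h^k)=0$, and let $v_h^k=\Vs(x_h^k)$ otherwise. Let $\MH_h^k$ be the history up to the arrival at $x_h^k$. It determines the pair and the mode of step $(k,h)$, as well as which case defines $v_h^k$. Backward induction on $h$, using the Bellman equation, gives $0\le v_h^k\le H+1-h$ and $\E[v_h^k\mid\MH_h^k]=\Vs(x_h^k)$. Hence
\[
\xi_h^k:=\begin{cases}r_h^k+v_{h+1}^k-\Qs(z_h^k)&\text{if step $(k,h)$ explores,}\\ r_h^k+\Vs(x_{h+1}^k)-\Qs(z_h^k)&\text{if it exploits}\end{cases}
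\]
satisfies $|\xi_h^k|\le H$ and $\E[\xi_h^k\mid\MH_h^k]=0$. It is determined by the end of episode $k$.

Fix a pair and a mode. Let $\xi_1,\xi_2,\dots$ be the values of $\xi_h^k$ at the successive steps with that pair and mode, padded with zeros. The episodes of these steps are stopping times for $(\MH_h^k)_k$, so $(\xi_i)$ is a martingale difference sequence. By Lemma \ref{lem:alpha} we have $\sum_i(\alpha_n^i)^2\le2H/(n+1)$. The Azuma--Hoeffding inequality then gives, for each $n\in[K]$,
\[
\Pr\bigg[\Big|\sum_{i=1}^n\alpha_n^i\xi_i\Big|>b_n\bigg]\le2\exp\bigg(-\frac{b_n^2}{2H^2\sum_i(\alpha_n^i)^2}\bigg)\le2\exp\Big(-\frac{c^2}{4H^3}\Big)=\frac2{(SAT)^4}.
\]
There are $2SAT$ choices of pair, mode and $n$. Let $\ME$ be the event that none of these deviations occurs, and assume that it holds.

We prove item 1 by induction on $k$. Let $j<k$. By Lemma \ref{lem:active}, in episode $j$ a sole active action is optimal, and $\Vu^j\le\Vs\le\Vu^j+w^j$. Backward induction on $h$ gives $\ell_h^j\le v_h^j\le\ell_h^j+y_h^j$. So, before episode $k$, the $i$th value fed to $\qu(z)$ is at most $\Qs(z)+\xi_i$, and the $i$th value fed to $\qo(z)$ is at least $\Qs(z)+\xi_i$. If $n(z)\ge1$, averaging gives $\Qu^k(z)\le\Qs(z)\le\Qo^k(z)$. If $n(z)=0$, the interval is $[-c,c]\supseteq[0,H]$.

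For item 2, the $i$th value fed to $p(z)$ is $\Qs(z)+\xi_i+\phi_{h+1}^{k_i}$. So the middle term of \eqref{eq:R} equals $b_m+\sum_i\alpha_m^i\xi_i$ if $m\ge1$, and $c-\Qs(z)$ if $m=0$. In both cases it lies in $[0,2b_m]$.
\end{proof}

\subsection{Summing errors across layers}
\begin{lemma}\label{lem:sum}
Let $e_h^k,d_h^k,s_h^k$ be nonnegative numbers, with $e_{H+1}^k=0$. Fix one of the two modes, and suppose that
\[
e_h^k+d_h^k\le s_h^k+\begin{cases}\langle e\rangle_h^k&\text{if step $(k,h)$ has that mode,}\\ e_{h+1}^k&\text{otherwise.}\end{cases}
\]
Let $X=\sum_{k,h}s_h^k$. Then $\sum_{k,h}d_h^k\le3X$, and $\sum_ke_h^k\le3X$ for each $h$.
\end{lemma}
\begin{proof}
Fix $h$ and sum the hypothesis over $k$. Consider the total coefficient of $e_{h+1}^k$ on the right. If $(k,h)$ is the $i$th step of the fixed mode at its pair, the coefficient is at most $\sum_{n\ge i}\alpha_n^i\le1+1/H$, by Lemma \ref{lem:alpha}. If $(k,h)$ has the other mode, the coefficient is $1$. Hence the sums $Y_h=\sum_k\big(e_h^k+\sum_{j=h}^Hd_j^k\big)$ satisfy
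\[
Y_h\le\sum_ks_h^k+(1+1/H)\,Y_{h+1},\qquad Y_{H+1}=0 .
\]
Since $(1+1/H)^H\le3$, we get $Y_h\le3X$ for every $h$.
\end{proof}

\subsection{Bounding the total width}
In this subsection we assume $\lambda\ge1/K$. Given $t>0$, let $t^k=\max\{t,\tau^k\}$. Call a step \emph{$t$-wide} if $|A^k(x_h^k)|>1$ and $w_h^k>\rho_ht^k$, and let $W(t)$ be the sum of $w_h^k$ over the $t$-wide steps. Every $t$-wide step explores, so $W(t)\le\Psi$.

\begin{lemma}\label{lem:width}
On $\ME$, for every $t>0$,
\[
W(t)=O\bigg(\min\bigg\{\frac{SAH^6\iota}{t},\ H^5\iota\Big(\Gamma_0+\frac{|\Amul|}{t}\Big)\bigg\}\bigg).
\]
\end{lemma}
\begin{proof}
Let $e_h^k=[y_h^k-\rho_ht^k]_+$. There are three kinds of steps.
\begin{itemize}
\item If only one action is active, the step exploits and $y_h^k=y_{h+1}^k$. So $e_h^k\le e_{h+1}^k$.
\item If several actions are active and the step is not $t$-wide, then $e_h^k=0$.
\item If the step is $t$-wide, then $e_h^k=w_h^k-\rho_{h+1}t^k-t^k/H$. Since $t^k$ is nondecreasing in $k$, we have $\langle y\rangle_h^k\le\langle e\rangle_h^k+\rho_{h+1}t^k$. Together with \eqref{eq:width} and $t^k\ge t$, this gives
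\[
e_h^k+\frac{t^k}{2H}\le\Big[2b_h^k-\frac t{2H}\Big]_++\langle e\rangle_h^k .
\]
\end{itemize}
Apply Lemma \ref{lem:sum} to the exploration mode. Take $d_h^k=t^k/(2H)$ and $s_h^k=[2b_h^k-t/(2H)]_+$ at the $t$-wide steps, and $d_h^k=s_h^k=0$ elsewhere. A $t$-wide step has $w_h^k\le e_h^k+2Hd_h^k$, so $W(t)\le3HX+6HX$. Let $N(z)$ be the number of $t$-wide steps at $z$. Bounding $X$ by \eqref{eq:bonus}, we obtain
\begin{equation}\label{eq:W}
W(t)\le9H\sum_z\min\Big\{4c\sqrt{N(z)},\ \frac{8Hc^2}{t}\Big\}.
\end{equation}
Using the second entry of the minimum for all $SAH$ pairs proves the first bound.

For the second bound, define $g(z)>0$ for each pair $z=(x,a)\notin\Amul$ as follows. If $a$ is suboptimal, let $g(z)=\Delta(z)$. If $a$ is the unique optimal action at $x$, let $g(z)=\min_{a'\ne a}\Delta(x,a')$. Each suboptimal pair supplies at most two of these values, so $\sum_{z\notin\Amul}1/g(z)\le2\Gamma_0$. At a $t$-wide step at $z$, both $a$ and some other action are active, so $g(z)\le2w_h^k$ by Lemma \ref{lem:active}. Hence $\sum_{z\notin\Amul}g(z)N(z)\le2W(t)$, and Cauchy--Schwarz gives $\sum_{z\notin\Amul}\sqrt{N(z)}\le2\sqrt{\Gamma_0W(t)}$. Now \eqref{eq:W} yields
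\[
W(t)\le72Hc\sqrt{\Gamma_0W(t)}+72H^2c^2|\Amul|/t,
\]
and \eqref{eq:self} finishes the proof.
\end{proof}

When optimal actions are tied, $\Psi$ can grow without any regret being incurred. The next lemma therefore bounds the smaller of $\Psi$ and $G$, which is all we need.

\begin{lemma}\label{lem:budget}
On $\ME$, we have $\min\{\Psi,G\}=O(\CD_\lambda)$.
\end{lemma}
\begin{proof}
Fix $t>0$, and let $k_0$ be the last episode with $\tau^{k_0}<t$. It exists because $\tau^1=0$. The exploration steps before episode $k_0$ have total width $\Psi^{k_0}=\lambda T\tau^{k_0}<\lambda Tt$. Those in episode $k_0$ that are not $t$-wide have total width at most $Ht\le\lambda Tt$. All other exploration steps are $t$-wide. Thus
\begin{equation}\label{eq:Psi}
\Psi\le2\lambda Tt+W(t).
\end{equation}
With $t=\sqrt{SAH^6\iota/(\lambda T)}$, Lemma \ref{lem:width} gives $\Psi=O(\sqrt{\lambda TSAH^6\iota})$.

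Now take $t=\dmin/8$, so that $W(t)=O(H^5\iota\,\Gamma)$. It remains to show that $\min\{\Psi,G\}\le2W(t)$. If $\Psi\ge4\lambda Tt$, then \eqref{eq:Psi} gives $\Psi\le2W(t)$. Otherwise $t^k<4t=\dmin/2$ for all $k$. By Lemma \ref{lem:active}, a step that plays a suboptimal action has at least two active actions and satisfies $w_h^k\ge\Delta(z_h^k)/2>t^k$. Every such step is therefore $t$-wide, and $G\le2W(t)$.
\end{proof}

\section{Proofs for approximate distillation bound}\label{sec:distill}
\begin{lemma}\label{lem:distill}
Let $\lambda\in[0,1]$, and let $\Qt$ be an $\ep$-approximate distillation of $\Qs$. On $\ME$,
\[
G=O\bigg(\Psi+\ep'T+\min\bigg\{\sqrt{H^3T\iota|\MF|},\ \sum_{z\in\MF}\frac{H^3\iota}{\Delta(z)}\bigg\}\bigg).
\]
\end{lemma}
\begin{proof}
We first show, by backward induction on $h$, that
\begin{equation}\label{eq:opt}
\Vt^k(x)\ge\Vs(x)-(H+1-h)\ep\qquad\text{for all $k$ and all states $x$ of layer $h$.}
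\end{equation}
This is trivial for $h=H+1$. If it holds in layer $h+1$, then \eqref{eq:R} gives $\Ro^k\ge\Qs-(H-h)\ep$ in layer $h$. Since $\Qo^k\ge\Qs$, we get $\Qh^k\ge\min\{\Qt,\Qs\}-(H-h)\ep$ in that layer. Evaluating this at the action given by Definition \ref{def:distill} proves \eqref{eq:opt}.

Next we bound $\Vt^k(x)-\Qs(z)$ at a step $(k,h)$ with state $x$ and pair $z$.
\begin{itemize}
\item If the step explores, it is at most $2w_h^k$, by Lemma \ref{lem:active}.
\item If the step exploits and $\Qh^k(z)=\Qu^k(z)$, it is at most $0$, because $\Vt^k(x)=\Qh^k(z)$.
\end{itemize}
At all other steps we have $\Vt^k(x)=\Qh^k(z)\le\min\{\Qt(z),\Ro^k(z)\}$, and there are two cases.
\begin{itemize}
\item If $z\in\MF$, then $\Vt^k(x)-\Qs(z)\le2b_h^k+\langle\phi\rangle_h^k$, by \eqref{eq:R}.
\item If $z\notin\MF$, note that $\Qt(z)\ge\Vt^k(x)\ge\Vs(x)-\ep'/2$, by \eqref{eq:opt}. Definition \ref{def:fool} then forces $\Delta(z)<\ep'$ and $\Qt(z)\le\Vs(x)+\ep'$. So $\Vt^k(x)-\Qs(z)\le2\ep'$.
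\end{itemize}
Let $e_h^k=\phi_h^k+(H+1-h)\ep$, which is nonnegative by \eqref{eq:opt}, and let $d_h^k=\Delta(z_h^k)$. Then $e_h^k+d_h^k\le\Vt^k(x)-\Qs(z)+\ep'$ and $\langle\phi\rangle_h^k\le\langle e\rangle_h^k$. By the four cases, Lemma \ref{lem:sum} applies to the exploitation mode with
\[
s_h^k=3\ep'+2w_h^k\cdot\mathbf 1[(k,h)\text{ explores}]+2b_h^k\cdot\mathbf 1[(k,h)\text{ exploits and }z_h^k\in\MF].
\]
Let $M(z)$ be the total number of exploitation steps at $z$. The lemma and \eqref{eq:bonus} give
\[
G\le9\ep'T+6\Psi+12c\sum_{z\in\MF}\sqrt{M(z)} .
\]
Since $\sum_zM(z)\le T$, the last sum is at most $\sqrt{T|\MF|}$, which proves the first bound. The second bound is vacuous unless all gaps in $\MF$ are positive. In that case, since $\sum_z\Delta(z)M(z)\le G$, Cauchy--Schwarz bounds the same sum by $\big(G\sum_{z\in\MF}1/\Delta(z)\big)^{1/2}$, and \eqref{eq:self} finishes the proof.
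\end{proof}

\section{Proofs of main theorems}
\begin{proof}[Proof of Theorem \ref{thm:main}]
We always have $G\le HT\le T^2$, so the complement of $\ME$ contributes at most $4T^2/(SAT)^3\le1$ to \eqref{eq:regret}. When $\lambda\ge1/K$ this is $O(\CD_\lambda)$, because $\lambda T\ge1$ and $\Gamma\ge1/H$. It remains to bound $G$ on $\ME$.

For item 1 we use Lemma \ref{lem:active}. An exploration step has gap at most $2w_h^k$. An exploitation step has gap $0$ if only one action is active, and otherwise has gap at most $2w_h^k\le2\tau^k\le2\Psi/(\lambda T)$. Hence
\[
G\le2\Psi+2\Psi/\lambda\le4\Psi/\lambda .
\]
Trivially also $G\le4G/\lambda$. So $G\le4\min\{\Psi,G\}/\lambda=O(\CD_\lambda/\lambda)$, by Lemma \ref{lem:budget}.

For item 2, either $G=O(\CD_\lambda)$ or $\Psi=O(\CD_\lambda)$. This is Lemma \ref{lem:budget} if $\lambda\ge1/K$. If $\lambda<1/K$, it holds because no step explores and $\Psi=0$. In the first case we are done, and in the second we apply Lemma \ref{lem:distill}.
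\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
We have $SAH^4/T\ge1/K$ and $\CD_\lambda\le\CC_\lambda\le\widetilde\CC_\lambda$. The last two terms in item 2 of Theorem \ref{thm:main} add up to at most $\CB$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:implicit}]
Put $Z=TSAH^8\iota$, so that $\lambda=\min\{1,Z/\CR^2\}$. Since $\CR\le T$ and $SA\iota\ge1$, we have $\lambda\ge1/K$.

For the first claim it suffices to show that $\CD_\lambda/\lambda\le\CR$. If $\lambda=1$, then $\CD_1\le\CC_1\le\CR$. Otherwise $\CD_\lambda/\lambda\le\sqrt{Z/\lambda}=\CR$.

For the second claim it suffices to show that $\CD_\lambda\le\CC_{\widehat\lambda}$. This is clear if $\CC_{\widehat\lambda}=H^7\iota\,\Gamma$. Otherwise $(\widehat\lambda Z)^{1/2}=\CC_{\widehat\lambda}=\widehat\lambda\CR$. Then $\widehat\lambda=Z/\CR^2=\lambda$, and $\CD_\lambda\le\CC_\lambda=\CC_{\widehat\lambda}$.
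\end{proof}

\appendix
\section{Miscellaneous lemmas}
The following is essentially \cite[Lemma 4.1]{JABJ18}. We include the proof for completeness.

\begin{lemma}\label{lem:alpha}
For all $n\ge1$ we have $\sum_{i=1}^n\alpha_n^i=1$ and $\sum_{i=1}^n(\alpha_n^i)^2\le\frac{2H}{n+1}$. For all $i\ge1$ we have $\sum_{n\ge i}\alpha_n^i\le1+\frac1H$.
\end{lemma}
\begin{proof}
The first claim follows by induction on $n$, since $\alpha_1=1$. For $i<n$ we have $\alpha_n^{i+1}/\alpha_n^i=(H+i)/i\ge1$. So the largest weight is $\alpha_n^n=\alpha_n\le2H/(n+1)$, which gives the second claim. Finally, $(H+n+1)\alpha_{n+1}^i=n\alpha_n^i$, and hence
\[
H\alpha_n^i=(H+n)\alpha_n^i-(H+n+1)\alpha_{n+1}^i .
\]
Summing over $n\ge i$ gives $H\sum_{n\ge i}\alpha_n^i\le(H+i)\alpha_i=H+1$.
\end{proof}

\end{document}
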